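# Exact speed limit for driven continuous attractors with symmetric synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In standard continuous attractor models, the top speed at which a weak signal can move a droplet of activity is proportional to the signal strength. We find the best possible sustained speed over all noise-free rate networks with symmetric synapses and a sharp firing threshold. If the signal has amplitude $D$, and neurons beyond a reach $L$ are protected against stimuli up to $\theta>D$, then $v\le L/[\tau\ln(\theta/D)]$, where $\tau$ is the neuronal time constant. The bound does not depend on synaptic strength or disorder, and explicit networks of steep neurons approach it for every ratio $D/\theta$. The logarithm also appears in the usual ring with local excitation and global inhibition, once the excitatory weight is moved to the outer synapses. With steep neurons and weak enough noise, this ring follows exponentially weak signals while ignoring strong distant distractors.

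---

A network with local excitation and broad inhibition can hold a localized droplet of activity at any position. This position is a common model for the brain's estimate of an orientation or a location [1–3]. A strong sensory signal can update the estimate by igniting a new droplet elsewhere, but such "teleportation" erases what was stored. Weaker signals have to drag the existing droplet, which takes time.

Zhong, Lu, Schwab and Murugan [4] treated the dragged droplet as a particle with drag coefficient $\gamma$ and obtained a critical velocity proportional to the signal strength. Combining it with the teleportation threshold, they arrived at a maximal speed $v^*\sim pJ/\gamma$ for synapses of range $p$ and strength $J$. They suggested that a limit of this kind extends to other models. Fung, Wong and Wu [5] had found a linear law for weak signals in a network with divisive inhibition, and locking to moving stimuli has been analyzed in neural fields [6, 7]. Slow negative feedback can make the droplet more mobile [8], at the cost of leaving the class of symmetric networks. We know of no earlier bound that is uniform over symmetric synaptic matrices. A formula containing $\gamma$ does not supply one, because $\gamma$ depends on the synapses.

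Here we optimize over the symmetric matrix and the signal together, working directly with the neural equations. We show that (a) symmetry alone imposes a speed limit, which is logarithmic in the signal strength, and (b) this limit is exact, including its constant. We then return to the architecture and the cup-shaped signal of Ref. [4]. For steep neurons, redistributing the excitatory weight reduces the required signal from linear in $v$ to exponentially small in $p/v\tau$, and we prove that the exponent is optimal to leading order.

## Driven networks and protection against teleportation

We use the rate equations of Ref. [4], written for $u_n=i_n/\tau$ and with constant biases allowed:

$$\tau\dot u_n=-u_n+\sum_{k=1}^N J_{nk}r_k+b_n+I_n(t),\qquad r_n=f(u_n).\tag{1}$$

The matrix is symmetric, $J_{nk}=J_{kn}$. The signal $I$ is bounded and measurable, and $f$ is Lipschitz and nondecreasing with values in $[0,1]$. Solutions are therefore bounded and Lipschitz. There is no noise except in Theorem 3. We write $m=\sum_n r_n$ for the total activity.

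We say that $f$ has a *sharp threshold* if $f(u)=0$ for $u\le0$. An example is the *ramp of width* $\eta$, which equals $u/\eta$ on $[0,\eta]$ and is constant on either side.

Place the neurons on the ring $\mathbb Z_N$, with distance $|\cdot|$, and let $y_n(t)\in(-N/2,N/2]$ be the offset of neuron $n$ from the moving point $vt$. Fix $0<D<\theta$. A signal with $0\le I_n\le D$ *drives a protected droplet at speed* $v$ if there are lengths $R,\ell>0$, with $\ell+2R<N/2$, such that at all late times:

1. only neurons with $|y_n|\le R$ fire, and $m$ is bounded away from zero;
2. neurons with $\ell\le y_n\le\ell+2R$ have $u_n\le D-\theta$.

We call $L=R+\ell$ the *reach*.

The number $\theta$ plays the role of the teleportation threshold. A neuron that receives a steady current $-\theta$ from the network cannot be ignited by a stimulus weaker than $\theta$, and under a signal of at most $D$ it sits at or below $D-\theta$. Condition 2 asks for this protection only in one band ahead of the droplet.

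In the network of Ref. [4], $\theta\approx Jp$ and $L\approx p+2R$. The signal there is a cup of slope $d$ and half-width $w$, so $D=dw$. With $w=2R$ and the fitted value $\gamma\approx2.4J\tau$, the predicted critical velocity $2d(w+R)/3\gamma$ becomes

$$D/\theta\approx 2.4\,v\tau/p.\tag{2}$$

We ask how far Eq. (2) can be improved.

## A reciprocity inequality

Let $\langle\cdot\rangle$ denote the average over $t$ in a late window of length $\mathcal T$. Define

$$S(s)=\big\langle[r(t)-r(t-s)]\cdot[u(t)-u(t-s)]\big\rangle,$$

$$K(s)=\big\langle I(t)\cdot[r(t+s)-r(t-s)]\big\rangle.$$

The quantity $S(s)$ measures how much the network changes in a time $s$. Every neuron contributes a nonnegative amount to it, since $f$ is monotone. The quantity $K(s)$ measures how much the signal leads the activity.

**Theorem 1.** *For every solution of Eq. (1) with symmetric $J$, and every fixed $T>0$,*

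$$S(T)\le\frac1\tau\int_0^T e^{(T-s)/\tau}K(s)\,ds+O(1/\mathcal T).\tag{3}$$

*In particular, if $0\le I_n\le D$, then*

$$S(T)\le D\langle m\rangle\,(e^{T/\tau}-1)+O(1/\mathcal T).\tag{4}$$

The proof is in Appendix A. The synapses enter only through the error term, so stored energy can pay for a fast transient but not for sustained motion.

As $T\to0$, Eq. (3) reduces to the dissipation bound given by Hopfield's Lyapunov function [9]. That bound sees only neurons whose rates are changing. At finite $T$, Eq. (3) also sees how far below threshold the silent neurons are, which is what protection requires. The proof combines the symmetry of $J$ with the positivity of time-shifted correlations across a monotone nonlinearity, an idea from the stability theory of Zames and Falb [10].

## The exact speed limit

**Theorem 2.** *Let $0<D<\theta$.*

*(a) Suppose that $J$ is symmetric and $f$ has a sharp threshold. If a signal with $0\le I_n\le D$ drives a protected droplet with reach $L$, then*

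$$v\le\frac{L}{\tau\ln(\theta/D)}.\tag{5}$$

*(b) For every $0<\lambda<1$ and all large $N$, there are a symmetric, translation-invariant network with a ramp activation function and a signal with $0\le I_n\le D$ that drives a protected droplet at speed $v=\lambda L/[\tau\ln(\theta/D)]$, from an open set of initial states. Without the signal, this network has a stable droplet at each of the $N$ positions.*

Part (a) follows directly from Theorem 1. Set $T=L/v$. A neuron that fires at time $t$ has $u_n>0$ and $|y_n|\le R$. At time $t-T$ it was in the protected band, so it was silent and had $u_n\le D-\theta$. Hence $S(T)\ge(\theta-D)\langle m\rangle$. Letting $\mathcal T\to\infty$ in Eq. (4) gives $\theta\le De^{L/v\tau}$, which is Eq. (5).

Part (b) is proved in Appendix B. It uses steep neurons, a droplet much smaller than the reach, and the leading half of a cup as the signal. Together, the two parts show that the supremum of $v\tau/L$ is exactly $1/\ln(\theta/D)$. In particular, no finite bound on $v\tau/L$ covers all signals below the teleportation threshold.

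The time $\tau\ln(\theta/D)$ is what an isolated neuron needs to climb from $D-\theta$ to threshold under the current $D$ alone. One might hope to shorten it by exciting the neurons ahead of the droplet. By symmetry, those neurons would later hold back the ones that excited them, and Theorem 2 shows that there is no net gain.

The argument for (a) also gives three extensions.

- **Disorder and geometry.** Only the timing of each neuron's firing was used. The bound therefore holds with any symmetric disorder, with any number of stored maps, and for straight motion in any dimension. Symmetrically coupled hidden neurons that receive no signal are exempt from both conditions, since they do not enter $K$ and can only increase $S$.
- **Smooth thresholds.** Let $f$ be general, for example logistic, and keep condition 2 and the lower bound on $m$. Suppose that $\sum[r_n-f(D-\theta)]$, taken over neurons with $|y_n|\le R$ and $u_n\ge0$, averages to at least $\rho\langle m\rangle$. Then Eq. (5) holds with $\theta/D$ replaced by $1+\rho(\theta-D)/D$.
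- **Path integration.** Add an antisymmetric matrix $A$, as in Ref. [4], with $|(Ar)_n|\le\alpha$. Counting $Ar$ as part of the signal gives Eq. (5) with $\theta/D$ replaced by $(\theta+2\alpha)/(D+2\alpha)$.

## Hollow connectivity and exponentially weak signals

The logarithm does not depend on a tiny droplet, a special signal or uniform motion. Take $b_n=0$ and

$$J_{nk}=W_{nk}-\beta+\kappa\,\delta_{nk},\qquad W_{nk}=\frac{\theta}{p-q}\,\mathbf 1\big[q<|n-k|\le p\big],\tag{6}$$

with integers $0\le q<p$. Here $\kappa>0$ and $\beta=(\theta+\kappa/2)/a$, where $a$ is an integer with $2p\le a\le N-2p$. For steep $f$, every block of $a$ adjacent neurons is a stable resting droplet (Appendix C). The choice $q=0$, $\kappa=\beta$ is the network of Ref. [4]. Taking $q>0$ keeps the range and the total excitatory weight, but moves that weight outward.

Consider a neuron within distance $q$ of an edge of the droplet. All its excitatory partners on the inner side fire, and all those on the outer side are silent. It receives excitation $\theta$ wherever the edge lies, so the signal is free to place the edge. The remaining resistance is the neuron's memory of its earlier potential, which has decayed for a time of about $q/v$.

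This mechanism has precedents for single fronts. Front speeds vanish logarithmically at depinning in a piecewise linear lattice model [11]. In neural fields with a step nonlinearity, they are set by a Laplace transform of the kernel [12]. Stationary bumps with off-center kernels were studied in Ref. [13]. Here we must control both edges and the global inhibition along an arbitrary path.

Let the signal be the cup $I_n=d\,(w-|n-z(t)|)_+$. Define the driven radius $R$, and the distance $x_n$ of neuron $n$ outside the nominal edge, by

$$2\beta R=\theta+d(w-R),\qquad x_n(t)=|n-z(t)|-R.$$

For weak signals and small $\kappa$, $R\approx a/2$. We allow the edges to deviate by a length $\Lambda>0$, and we add two further currents to Eq. (1):

- a *distractor* $B_n(t)\in[0,\theta]$, arbitrary except that it vanishes when $x_n<\Lambda+p$;
- a *noise* $\zeta_n(t)$ whose filtered value, defined by $\tau\dot\xi_n=-\xi_n+\zeta_n$ and $\xi_n(0)=0$, obeys $|\xi_n|\le\sigma$.

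**Theorem 3.** *In the network (6), suppose that $f(-\eta)\le\varepsilon$ and $f(\eta)\ge1-\varepsilon$, where $\eta>0$ and $\varepsilon\le1/N$. Put $\nu=\kappa+\eta+\sigma+2\theta\varepsilon$. Assume $p+\Lambda\le R\le w-\Lambda$, $N\ge2(R+\Lambda+p)$, and*

$$d\,(\Lambda-1-2v\tau)>2\theta\,e^{-(q-\Lambda-1)/v\tau}+2\nu.\tag{7}$$

*Then the network has an equilibrium in the stationary cup at $z(0)$ with the following property. Starting from it, for every path with $|\dot z|\le v$, every such distractor and noise, and all $t\ge0$,*

$$u_n\ge\eta\ \text{ if }x_n\le-\Lambda,\qquad u_n\le-\eta\ \text{ if }x_n\ge\Lambda.\tag{8}$$

The theorem covers both the ramp and the logistic function. With Langevin noise it applies until some $|\xi_n|$ first exceeds $\sigma$.

Take $\Lambda=3v\tau+1$ and $\nu\le dv\tau/4$. Since $4e^3<81$, Eq. (7) holds whenever the amplitude $D=dw$ satisfies

$$\frac D\theta\ge 81\,\frac{w}{v\tau}\,e^{-(q-2)/v\tau}.\tag{9}$$

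This replaces the linear law (2) by an exponential one, even if only the inner half of the synapses is moved. The droplet follows this signal through stops and reversals, with an error of order $v\tau$, while ignoring distant stimuli as strong as $\theta$.

The condition on $\nu$ requires the noise and the width of the activation function to be smaller than the signal. It allows the zero self-coupling of Ref. [4] when the droplet has enough neurons, since then $\kappa=\beta\approx\theta/a$.

### Optimality at fixed interaction range

For a large droplet the reach exceeds $p$, so Eq. (5) leaves room to improve on Eq. (9). The full inequality (3) closes this gap.

**Theorem 4.** *Let $J$ be any symmetric matrix with $J_{nk}=-\beta<0$ for $|n-k|>p$. Let $b_n=0$, and let $f$ be the ramp of width $\eta$. Suppose that a signal with $0\le I_n\le D$, without noise or distractor, maintains $r_n=1$ for $|y_n|\le R-\Lambda$ and $r_n=0$ for $|y_n|\ge R+\Lambda$. Assume $0<v\tau\le R-\Lambda$ and $N\ge2(R+\Lambda+p+v\tau)$, and put $\theta_-=\beta(2R-2\Lambda-1)$. Then*

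$$D\ge\frac{\theta_-\,e^{-(p+2\Lambda)/v\tau}}{12\,(1+2\Lambda/v\tau)}\qquad\text{and}\qquad D\ge\frac{2\eta\,v\tau}{2\Lambda+1}.\tag{10}$$

The proof is in Appendix D. To compare with Eq. (9), let $p/v\tau\to\infty$ with $v\tau\ge1$, $\Lambda=3v\tau+1$, $q/p\to1$ and $w/p$ bounded. Then $\theta_-/\theta\to1$, and the weakest signal that can work, over all such matrices and ramps, satisfies

$$\ln(\theta/D)=(1+o(1))\,\frac{p}{v\tau}.$$

The second inequality in Eq. (10) shows that steep neurons are necessary for this.

In summary, a speed limit holds throughout the symmetric networks considered here, as Ref. [4] anticipated, but linear drag is a property of particular synaptic profiles. The unavoidable cost is the time a neuron needs to recover from the inhibition that protected it. Our upper bounds concern sustained motion, and they do not cover adaptation or strongly nonreciprocal circuits. Since Eq. (4) involves only rates, potentials and the signal amplitude, a measured violation would rule out every symmetric model of the form (1) without any knowledge of the synapses.

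## Appendix A: Derivation of the reciprocity inequality

Write $\simeq$ for equality up to $O(1/\mathcal T)$, uniformly for $0\le s\le T$. Shifting time by $s$ inside the average of a bounded function changes it by such an error. Define

$$P(s)=\langle r(t)\cdot[u(t)-u(t+s)]\rangle,\qquad Q(s)=\langle r(t)\cdot[u(t)-u(t-s)]\rangle.$$

Shifting time in $P$ shows that $P+Q\simeq S$.

Let $F$ be an antiderivative of $f$. It is convex, so

$$r_n(t)\,[u_n(t)-u_n(t+s)]\ge F(u_n(t))-F(u_n(t+s)).$$

The right side has average $\simeq0$. Therefore $P\ge-O(1/\mathcal T)$.

Since $u$ is Lipschitz, we may differentiate in $s$ under the average. Equation (1) gives

$$\begin{aligned}\tau(P+Q)'&=\langle r(t)\cdot\tau[\dot u(t-s)-\dot u(t+s)]\rangle\\&=Q-P+\langle r(t)\cdot J[r(t-s)-r(t+s)]\rangle+\langle r(t)\cdot[I(t-s)-I(t+s)]\rangle.\end{aligned}$$

The biases have cancelled. The synaptic term is $\simeq0$, because a time shift and the symmetry of $J$ give

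$$\langle r(t)\cdot Jr(t-s)\rangle\simeq\langle r(t+s)\cdot Jr(t)\rangle=\langle r(t)\cdot Jr(t+s)\rangle.$$

The last term is $\simeq K(s)$. Using $Q-P=(P+Q)-2P$, we obtain

$$\tau(P+Q)'\le(P+Q)+K+O(1/\mathcal T).$$

Integrating from $P(0)=Q(0)=0$ gives Eq. (3). If $0\le I_n\le D$, then $K\le D\langle m\rangle+O(1/\mathcal T)$, and Eq. (4) follows. ∎

## Appendix B: Networks that approach the speed limit

### Construction

Set $\tau=1$. For a large integer $a$, take

$$R=a+2,\quad p=a^3,\quad q=a^3-a^2,\quad w=a^4,\quad \ell=p+R,\quad v=\frac{\lambda(p+2R)}{\ln(\theta/D)}.$$

Let $\omega$ be the even function that equals $1$ on $[0,q]$, falls linearly to $0$ on $[q,p]$, and vanishes beyond. Let $f$ be the ramp of width $\eta\le\theta$, and put

$$J_{nk}=\frac{\theta}{a-1}\,[\omega(|n-k|)-1]-4\theta+3\eta\,\delta_{nk},\qquad b_n=4\theta a-\eta.$$

We choose $a$ first, then $\eta$, then $N$. The uniform inhibition fixes the number of firing neurons, as in a $k$-winners-take-all network [14]. Define

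$$G=4\theta(m-a),\qquad E_n=\frac{\theta}{a-1}\sum_k\omega(|n-k|)\,r_k.$$

Equation (1) becomes

$$\dot u_n=-u_n+I_n+E_n-\frac{\theta m}{a-1}+3\eta r_n-\eta-G.\tag{B1}$$

Without a signal, a block of $a$ adjacent neurons gives its members the input $2\eta$ and all other neurons at most $-\eta$. Since $f$ is locally constant at these values, each block is a stable equilibrium.

The signal is $I_n=D(1-y_n/w)$ for $0\le y_n\le w$, and zero otherwise. To specify the initial states, extend $r$ to $t<0$ by $r_n=\mathbf 1[0\le y_n<a]$, and define

$$Y_n(t)=\int_0^\infty e^{-s}(I_n+E_n)(t-s)\,ds.$$

We require $-\eta<G(0)<D+\eta$, and $|u_n(0)-Y_n(0)+g_0|<\eta/2$ for all $n$ and some constant $g_0$. This set is open. It is nonempty because $g_0$ can be adjusted continuously to make $m(0)=a$.

The terms common to all neurons cancel in differences of Eq. (B1), so for $t\ge0$

$$|(u_k-u_n)-(Y_k-Y_n)|\le3\eta.\tag{B2}$$

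In the next two steps we assume that, up to the present time, all neurons with $|y_n|>R$ have been silent. We then show that this property persists.

### Total activity

Any two firing neurons are within $2R\le q$ of each other, so each has $E_n=\theta m/(a-1)$. A neuron with $0<u_n<\eta$ therefore obeys

$$\dot u_n=\eta(2r_n-1)+I_n-G.$$

For almost every $t$, only these neurons contribute to $\dot m$. Hence $\dot G\ge0$ when $G\le-\eta$, and $\dot G\le0$ when $G\ge D+\eta$. It follows that

$$-\eta\le G\le D+\eta,\qquad |m-a|\le\tfrac12.\tag{B3}$$

### Ordering of the potentials

Unroll the ring onto $\mathbb Z$, keeping only the copy of the signal and of the droplet at $vt$. Let $\hat Y_n\ge0$ be the resulting version of $Y_n$, so that $Y_n=\sum_j\hat Y_{n+jN}$. For the representative with $|n-vt|\le N/2$, the terms with $j\ne0$ sum to $O(e^{-N/2v})$.

Write $y=n-vt$ and $\nabla X=X_{n+1}-X_n$. Changing variables to the earlier offset $y'=y+vs$ gives

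$$\nabla\hat Y=\frac1v\int_y^\infty e^{(y-y')/v}\,(\nabla I+\nabla E)\,dy'.$$

The difference $\nabla I$ vanishes for $y'<-1$ and is at least $D(1-1/w)$ on $[-1,0)$. It equals $-D/w$ on $[0,w-1]$ and lies in $[-D/w,0]$ beyond.

Firing neurons have offsets in $[-R,R]$. Hence $\nabla E\le0$ for $y'\ge0$, and by Eq. (B3), for all $y'$,

$$\nabla E\ge-\frac{\theta(a+1)}{(a-1)(p-q)}\,\mathbf 1[q-R\le y'\le p+R].$$

For $y\ge0$ we therefore have $\nabla\hat Y\le0$, and for $0\le y\le R$ we have

$$\nabla\hat Y\le-\frac Dw\big(1-e^{-(w-1-R)/v}\big)<0.$$

For $y\le-1$ we have $\nabla\hat Y\ge\Gamma e^{y/v}/v$, where

$$\Gamma=D\Big(1-\frac{1+v}{w}\Big)-\theta\,\frac{a+1}{a-1}\Big(1+\frac{2R}{p-q}\Big)e^{-(q-R)/v}.$$

As $a\to\infty$, $\Gamma\to D-\theta(D/\theta)^{1/\lambda}$, which is positive because $\lambda<1$. Fix a large $a$ with $\Gamma>0$.

Thus $\hat Y$ increases up to the point $vt$ and decreases after it. Its steps for $y\in[-R,-1]\cup[0,R]$ have size at least some $c_0>0$ that is independent of $t$, $\eta$ and $N$. Choose $\eta\le c_0/6$. Then take $N$ so large that the terms with $j\neq0$ sum to at most $\eta$.

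### Confinement and protection

Suppose $y_n\ge R$. At least $R-1=a+1$ neurons $k$ have $y_k\in[0,R-1]$, and each satisfies $\hat Y_k\ge\hat Y_n+6\eta$. If $y_n\le-R$, the same holds for the neurons with $y_k\in[1-R,0]$. By Eq. (B2), all these neurons have $u_k\ge u_n+2\eta$. If $u_n\ge-\eta$, they would all fire at rate $1$, contradicting Eq. (B3). Therefore

$$u_n<-\eta\quad\text{whenever }|y_n|\ge R.$$

This argument applies at $t=0$, where it uses only the prescribed past and the bound on $G(0)$. The inequality is strict, so by continuity there is no first time at which the assumed silence fails. Condition 1 holds for all $t\ge0$.

A neuron with $|y_n|\ge\ell$ has $E_n=r_n=0$. By Eqs. (B1) and (B3), its total input is at most

$$D-\theta\,\frac{a-1/2}{a-1}<D-\theta.$$

It enters this region with $u_n<0$ and spends a time $(N-2\ell-2R)/v$ there before reaching the protected band. For large $N$, condition 2 therefore holds after the first lap. The reach is $p+2R$, which proves Theorem 2(b). ∎

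## Appendix C: Tracking with hollow connectivity

### Resting droplets

Let a block of $a$ adjacent neurons fire, with $2p\le a\le N-2p$. Each member has at least one full side of its excitatory partners inside the block, so its input is at least $\theta-\beta a+\kappa=\kappa/2$. Each other neuron has at least one full side outside the block, so its input is at most $\theta-\beta a=-\kappa/2$.

The block is thus a stable equilibrium for a ramp of width less than $\kappa/2$. For a sufficiently steep logistic function, $u\mapsto Jf(u)$ is a contraction of a small sup-norm ball around these inputs, which again gives a stable equilibrium.

### Decomposition of the potentials

Put $c_n=(Wr)_n+\kappa r_n+B_n-\theta$. By the definition of $R$, solutions can be written as

$$u_n=\chi_n+\tilde I_n-d(w-R)-g+\xi_n,$$

where $\tilde I_n(0)=I_n(0)$ and

$$\tau\dot\chi_n=-\chi_n+c_n,\qquad \tau\dot{\tilde I}_n=-\tilde I_n+I_n,\qquad\tau\dot g=-g+\beta(m-2R).$$

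Since $|\dot I_n|\le dv$, we have $|\tilde I_n-I_n|\le dv\tau$. Also $I_n-d(w-R)=-d\min(x_n,w-R)$.

Set $h=q-\Lambda$ and $\nu_0=\kappa+2\theta\varepsilon$, and define

$$\psi(x)=\nu_0+\theta\min\big(1,e^{-(x+h)/v\tau}\big),\qquad H=dv\tau+\theta e^{-(h-1)/v\tau}+\nu.$$

Equation (7) says that $d\Lambda>2H+d$. We will show that the following bounds persist:

$$-\psi(-x_n)\le\chi_n\le\psi(x_n)\quad\text{for all }n,\tag{C1}$$

$$|g|\le H+d.\tag{C2}$$

Because $\psi$ is nonincreasing and $w-R\ge\Lambda$, Eq. (C1) implies

$$\begin{aligned}u_n&\le-d\min(x_n,\Lambda)-g+H-\eta&&\text{if }x_n\ge-1,\\u_n&\ge-dx_n-g-H+\eta&&\text{if }x_n\le1.\end{aligned}\tag{C3}$$

Together with Eq. (C2), this gives Eq. (8) with strict inequalities for $u_n$.

### Persistence of the bounds

Suppose that Eq. (8) holds on a time interval, and that Eqs. (C1) and (C2) hold at its start.

If $x_n\le h$, then all partners of $n$ on the side facing $z$ have $x_k\le-\Lambda$. This uses $R\ge p+\Lambda$. Hence $c_n\ge-\theta\varepsilon$.

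If $x_n\ge-h$, then all partners on the other side have $x_k\ge\Lambda$. This uses $N\ge2(R+\Lambda+p)$. Hence $(Wr)_n\le\theta+\theta\varepsilon$.

If $B_n\neq0$, then the partners on both sides have $x_k\ge\Lambda$, so $(Wr)_n+B_n\le\theta+2\theta\varepsilon$. Since $0\le (Wr)_n\le2\theta$ in every case, we obtain

$$-\nu_0-\theta\,\mathbf 1[x_n>h]\le c_n\le\nu_0+\theta\,\mathbf 1[x_n<-h].$$

The function $\psi$ is constant for $x<-h$, and its one-sided slopes never exceed $(\psi-\nu_0)/v\tau$ in size. As $|\dot x_n|\le v$, we have for almost every $t$

$$\tau\frac{d}{dt}\psi(x_n)+\psi(x_n)\ge\nu_0+\theta\,\mathbf 1[x_n<-h]\ge c_n.$$

So $\chi_n\le\psi(x_n)$ persists. The same argument applied to $-\chi_n$ and $-x_n$ gives the other half of Eq. (C1). Equation (C3) therefore holds throughout the interval.

If $g\ge H+d$, Eq. (C3) gives $u_n\le-\eta$ whenever $x_n\ge-1$. There are at most $2R-1$ other neurons, so $m\le2R-1+N\varepsilon\le2R$, and $\dot g<0$.

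If $g\le-H-d$, it gives $u_n\ge\eta$ whenever $x_n\le1$. There are at least $2R+1$ such neurons, so $m\ge2R$, and $\dot g>0$. Hence Eq. (C2) persists as well.

The bounds (C1) and (C2) are closed conditions. Whenever they hold, Eq. (8) holds strictly, and so it holds for a little longer. The bounds then also hold for a little longer. They consequently hold for all $t\ge0$.

Finally, fix $z$ and remove the noise and the distractor. Then $(\chi,g)$ obeys an autonomous Lipschitz equation, and Eqs. (C1) and (C2) define a compact, convex, forward-invariant set. By Brouwer's theorem this set contains an equilibrium, which is the initial state required in Theorem 3. ∎

## Appendix D: Lower bounds on the signal at fixed range

### The exponential bound

We may assume $D<\theta_-$. Put $\ell=R+\Lambda+p$. The total activity is at least $2R-2\Lambda-1$, so a neuron with $|y_n|\ge\ell$ receives a total input of at most $D-\theta_-$.

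Such a neuron enters this region with $u_n\le0$. By the assumption on $N$, it spends a time of at least $\tau$ there before reaching the offset $\ell+v\tau$. After the first lap we therefore have

$$u_n\le-\tfrac12(\theta_--D)\quad\text{for }\ell\le y_n\le\ell+v\tau.$$

Take $T=\tau+(p+2\Lambda)/v$. A time $T$ later, these neurons have offsets in $[R-\Lambda-v\tau,R-\Lambda]$, so they have $r_n=1$ and $u_n>0$. The mean number of neurons in a uniformly moving interval equals its length, up to $O(1/\mathcal T)$. Hence

$$S(T)\ge\tfrac12v\tau(\theta_--D)-O(1/\mathcal T).$$

Next, suppose that $r_n(t+s)>r_n(t-s)$. Then the offset of $n$ at time $t-s$ lies, modulo $N$, in

$$(-R-\Lambda,\,-R+\Lambda)\cup(R-\Lambda,\,R+\Lambda+2vs).$$

This set has length $2vs+4\Lambda$, so $K(s)\le D(2vs+4\Lambda)+O(1/\mathcal T)$. Letting $\mathcal T\to\infty$ in Eq. (3) gives

$$\tfrac12v\tau(\theta_--D)\le D\,(2v\tau+4\Lambda)\,e^{1+(p+2\Lambda)/v\tau}.$$

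Since $4e+1<12$, the first inequality in Eq. (10) follows.

### The bound from the width of the ramp

Let $V=\langle\sum_n|\dot r_n|\rangle$. Every neuron goes from rate $0$ to rate $1$ and back in each lap, so $V\ge2v-O(1/\mathcal T)$.

Take the inner product of Eq. (1) with $\dot r$ and average. The terms $u\cdot\dot r$ and $\dot r\cdot Jr$ are time derivatives of bounded functions, as is $\sum_n\dot r_n$. For the ramp, $\dot u_n\dot r_n=\eta\dot r_n^2$ almost everywhere. Thus

$$\tau\eta\Big\langle\sum_n\dot r_n^2\Big\rangle\simeq\Big\langle\sum_n(I_n-D/2)\,\dot r_n\Big\rangle\le\frac{DV}{2}.$$

At most $4\Lambda+2$ rates are changing at any time. By the Cauchy–Schwarz inequality, the left side is at least $\tau\eta V^2/(4\Lambda+2)$. Letting $\mathcal T\to\infty$ gives the second inequality in Eq. (10). ∎
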